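# Trimmed Samples and the Limits of Uniform Revenue Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Alon et al. showed that the empirical revenues of posted prices converge uniformly exactly when the valuation has a finite mean. We determine how far this tail condition can be weakened, by any estimator, for all mechanisms that sell $d\ge2$ goods to a buyer whose valuation has a density.

Let $r(p)$ be the revenue from pricing the bundle of all goods at $p$, so that the mean bundle value is $\int r(p)\,dp/p$. If $\int r(p)^{(d+1)/(d-1)}\,dp/p$ diverges, then every estimator fails on some distribution with revenue curve $r$. If it converges, then the empirical revenues converge uniformly once the largest sample is deleted, or the two largest when $d=2$. Fewer deletions do not suffice.

For every fixed number of deletions, we also characterize the distributions on which uniform convergence occurs, and prove a zero-one law.

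## 1 Introduction

A seller who sees only samples of valuations would like to know what each available mechanism would earn. For one good with valuation $V\sim\mu$, the price $p$ earns $r(p)=p\cdot\Pr[V\ge p]$. The obvious estimate is the revenue $r_n(p)$ under the empirical distribution $\mu_n$ of $n$ independent samples.

**Theorem 1.1** (Alon, Babaioff, Gonczarowski, Mansour, Moran and Yehudayoff, 2017). *The event $\sup_p|r_n(p)-r(p)|\to0$ has probability one if $\mathbb E[V]<\infty$, and probability zero otherwise.*

Its authors suggest studying estimators that regularize the tail of the sample, and environments richer than a single good. We take both steps, and ask what replaces the first moment.

Consider $d$ goods and one additive buyer, whose values $V\in\mathbb R_+^d$ may be arbitrarily correlated. Her value for the bundle is $|V|=\sum_iV_i$. From now on,
$$q(p)\triangleq\Pr[|V|\ge p],\qquad r(p)\triangleq p\,q(p),\qquad \|r\|_\beta\triangleq\Bigl(\int_0^\infty r(p)^\beta\,\frac{dp}p\Bigr)^{1/\beta}.$$
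Thus $\|r\|_1=\mathbb E|V|$, and the condition $\|r\|_\beta<\infty$ weakens as $\beta$ grows. For $d\geq 2$, the critical exponent turns out to be
$$\rho\triangleq\frac{d+1}{d-1}.$$

Let $R(M;\mu)$ be the revenue of a mechanism $M$, and let $\operatorname{Rev}(\mu)=\sup_MR(M;\mu)$. An *estimator* outputs a number $\hat R_n(M)$ for every $M$. Its *error* is $\sup_M|\hat R_n(M)-R(M;\mu)|$. The *$k$-trimmed* estimator deletes the $k$ samples of largest bundle value and reports empirical revenues.

For a distribution $\nu$ on $\mathbb R_+$ with a density, let $\mathcal D_d(\nu)$ consist of the distributions on $\mathbb R_+^d$ that have a density and satisfy $|V|\sim\nu$. They all share one curve $r$. Our main result is the following.

**Theorem 1.2** (The limit of revenue estimation). *Let $d\ge2$, and let $\nu$ have a density.*

1. *If $\|r\|_\rho<\infty$, then for every $\mu\in\mathcal D_d(\nu)$, the error of the $k$-trimmed estimator almost surely tends to $0$. Here $k=2$ if $d=2$, and $k=1$ if $d\ge3$.*
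2. *If $\|r\|_\rho=\infty$, then for every estimator there is $\mu\in\mathcal D_d(\nu)$ on which, almost surely, the error is at least $1$ for every $n$. If $r$ is bounded, then $\mu$ can be chosen with $\operatorname{Rev}(\mu)<\infty$.*

The lower bound applies even to estimators that know $\nu$, and it uses only finite menus. Its last sentence shows that the failure is not an artifact of infinite revenue.

The density assumption excludes an obstacle that is unrelated to tails. Let $\mu$ be uniform on a quarter of the unit circle, and offer each sampled vector as a lottery at a price just below $1$. The empirical revenue of this menu is nearly $1$, and its true revenue is nearly $0$.

Our second result concerns a single distribution. Write $\mu_{\ge T}$ for the unnormalized restriction of $\mu$ to $\{|v|\ge T\}$, and define the *tail revenue* $\tau(\mu)\triangleq\lim_{T\to\infty}\operatorname{Rev}(\mu_{\ge T})$.

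**Theorem 1.3** (Zero-one law for trimmed revenues). *Let $d\ge1$ and $k\ge0$, and let $\mu$ have a density. The error of the $k$-trimmed estimator tends to $0$ with probability one if*
$$\tau(\mu)=0\quad\text{and}\quad\|r\|_{k+1}<\infty,$$
*and with probability zero otherwise.*

**Example 1.4.** Let $\eta>0$ and $q(p)=e/(p\ln^\eta p)$ for $p\ge e$. Then $\|r\|_\beta<\infty$ exactly when $\beta\eta>1$. The table shows when the error almost surely tends to $0$ throughout $\mathcal D_d(\nu)$.

| | no deletion | one deletion | two deletions | some estimator |
|---|---|---|---|---|
| $d=2$ | $\eta>1$ | $\eta>1/2$ | $\eta>1/3$ | $\eta>1/3$ |
| $d\ge3$ | $\eta>1$ | $\eta>\frac{d-1}{d+1}$ | $\eta>\frac{d-1}{d+1}$ | $\eta>\frac{d-1}{d+1}$ |

In particular, the values of $k$ in Theorem 1.2 cannot be lowered.

In Theorem 1.1, the revenue curve alone decides convergence. We can say exactly when this remains true.

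**Corollary 1.5.** *Among distributions on $\mathbb R_+^d$ with a density, the curve $r$ determines whether the error of the $k$-trimmed estimator almost surely tends to $0$ if and only if $k(d-1)\le2$.*

**The source of the exponent.** The two conditions in Theorem 1.3 are linked by an inequality whose constants do not depend on the number of goods.

**Theorem 1.6.** *There are absolute constants $c,C>0$ such that for every $d\ge2$ and every distribution $\nu$ on $\mathbb R_+$,*
$$c\,\|r\|_\rho\le\sup_{\mu:\,|V|\sim\nu}\operatorname{Rev}(\mu)\le C\,\|r\|_\rho .$$

The corresponding quantity for $d=1$ is $\sup_pr(p)$. As $d\to\infty$ we have $\rho\to1$, and the first moment of Theorem 1.1 reappears.

### 1.1 Related work

**Trimmed laws of large numbers.** The condition $\|r\|_{k+1}<\infty$ is the one Mori (1976) found for the strong law with $k$ extreme terms removed. See also Einmahl, Haeusler and Mason (1988) on weighted empirical distributions. We regard the case $d=1$ of Theorem 1.3 as essentially classical, and the case $k=0$ as a routine extension of Theorem 1.1. Our contribution concerns several goods and infinite means, where the tail revenue is a separate obstruction.

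**Learning mechanisms.** Discarding high samples is the idea behind the guarded algorithms of Dhangwatnotai, Roughgarden and Yan (2015) and Cole and Roughgarden (2014). Hanneke, Kalavasis, Moran and Velegkas (2026) study learning curves for maximizing revenue from one good. For several goods, sample bounds typically assume bounded or regular values (Dughmi, Han and Nisan, 2014; Cai and Daskalakis, 2017; Gonczarowski and Weinberg, 2021). Hart and Nisan (2025) prove that optimal revenue is continuous in the Wasserstein distance without such assumptions, and we use their basic lemma. When the mean is infinite, however, the Wasserstein distance between $\mu_n$ and $\mu$ is infinite too.

**Bundling versus optimal revenue.** Following Briest, Chawla, Kleinberg and Weinberg (2015), Hart and Nisan (2019) showed that two goods can have bounded $r$ and infinite optimal revenue. They use a sequence of lotteries, each beating its predecessors by some gap in some direction. Our construction uses this framework, but it must accommodate a prescribed $\nu$ and keep the revenue finite. Psomas, Schvartzman and Weinberg (2022) extract such sequences from arbitrary mechanisms, and we borrow their split into odd and even price classes. Lemma 3.1 adapts the device of Dudley (1974) and Bronshtein and Ivanov (1975), who push points outward along normals before packing them.

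### 1.2 Paper organization

Section 2 proves the results on estimation, assuming Theorem 1.6 and one construction. Section 3 supplies both. Section 4 discusses what remains open, and the appendix handles bounded valuations.

## 2 Uniform Estimation of Revenues

### 2.1 Model

A *mechanism* is a pair of Borel maps, an allocation $x:\mathbb R_+^d\to[0,1]^d$ and a payment $s:\mathbb R_+^d\to\mathbb R_+$, such that
$$v\cdot x(v)-s(v)\ge\max\{0,\ v\cdot x(w)-s(w)\}\qquad\text{for all }v,w.$$
In particular, $s(v)\le|v|$. Its revenue on a finite measure $\mu$ is $R(M;\mu)=\int s\,d\mu$. Any closed menu of pairs (allocation, price) with a free entry defines a mechanism, in which the buyer picks a best entry and breaks ties by a Borel rule.

The measure $\mu_n^{(k)}$ gives mass $1/n$ to each sample that survives trimming, and the $k$-trimmed estimator is $R(M;\mu_n^{(k)})$. For a general estimator, each $\hat R_n(M)$ is a measurable function of the first $n$ samples and of independent coins.

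Let $\nu$ be the law of $|V|$. For $j\in\mathbb Z$, put
$$S_j\triangleq\{v:2^j\le|v|<2^{j+1}\},\qquad \nu_j\triangleq\mu(S_j),\qquad a_j\triangleq2^j\nu_j .$$
We have $r(2^j)=\sum_{i\ge0}2^{-i}a_{j+i}$, and $r(2^{j+1})/2\le r(p)\le2r(2^j)$ for $p\in[2^j,2^{j+1}]$. Hence, for $\beta\ge1$ and the usual sequence norms,
$$\|a\|_\beta\le\bigl\|(r(2^j))_j\bigr\|_\beta\le2\|a\|_\beta,\qquad \tfrac13\|a\|_\beta\le\|r\|_\beta\le4\|a\|_\beta. \tag{1}$$

Let $\Delta=\{\theta\in\mathbb R_+^d:|\theta|=1\}$ be the set of *directions*. The restriction of a mechanism to a ray is a mechanism for one good, for which posted prices are optimal (Myerson, 1981). Thus, for every $\theta\in\Delta$ and every finite measure $\kappa$ on $\mathbb R_+$,
$$\int s(t\theta)\,d\kappa(t)\le\sup_p\ p\cdot\kappa([p,\infty)). \tag{2}$$

Payments can be discontinuous, and we will replace them by Lipschitz functions.

**Lemma 2.1.** *For every mechanism and every $\lambda>1$ there is a function $f$, which is $\frac\lambda{\lambda-1}$-Lipschitz in the $\ell_1$ norm, such that $s(v)\le f(v)\le s(\lambda v)$ for all $v$.*

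*Proof.* Add the constraint that $v$ does not gain by reporting $\lambda w$ to $1/\lambda$ times the reverse constraint. This gives Lemma 1 of Hart and Nisan (2025):
$$(1-1/\lambda)\bigl(s(v)-s(\lambda w)\bigr)\le\bigl(x(v)-x(\lambda w)\bigr)\cdot(v-w)\le\|v-w\|_1 .$$
Now take $f(v)=\inf_w\{s(\lambda w)+\frac\lambda{\lambda-1}\|v-w\|_1\}$. ∎

### 2.2 A zero-one law for trimmed revenues

We treat small and large valuations separately. The first lemma is proved in Appendix A.

**Lemma 2.2.** *If $\mu$ has a density and $T<\infty$, then almost surely $\sup_M\bigl|\int_{|v|<T}s\,d(\mu_n-\mu)\bigr|\to0$.*

The second lemma says that after trimming, no mechanism overfits the tail by more than a constant factor of its optimal revenue.

**Lemma 2.3.** *If $\|r\|_{k+1}<\infty$ and $T=2^J$ for an integer $J\ge0$, then almost surely*
$$\limsup_n\ \sup_M\int_{|v|\ge T}s\,d\mu_n^{(k)}\le24\operatorname{Rev}(\mu_{\ge T}).$$

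*Proof.* By (1), $\sum_jr(2^j)^{k+1}<\infty$, and so $r^*=\sup_jr(2^j)$ is finite. A binomial variable $Z$ of mean $z$ satisfies
$$\Pr[Z\ge u]\le z^u/u!\le(ez/u)^u\qquad\text{for integers }u\ge1. \tag{3}$$

Fix an integer $b\ge1$. The probability that more than $k$ of the first $2^m$ samples have $|v|\ge2^{m-b}$ is at most $(2^br(2^{m-b}))^{k+1}$, which is summable in $m$. By Borel–Cantelli, almost surely, for all large $m$ and all $2^{m-1}<n\le2^m$,
$$\mu_n^{(k)}\le2\mu_{2^m},\quad\text{and }\mu_n^{(k)}\text{ is supported on }\{|v|<2^{m-b}\}. \tag{4}$$

For $i\ge1$ and $j\ge0$, use a grid to cut $S_j$ into at most $N_i=(2di^2)^d$ cells of $\ell_1$-diameter at most $2^j/i^2$. Among the first $2^{i+j}$ samples, the expected number in a cell $Q$ is $z_Q=2^{i+j}\mu(Q)\le2^ir(2^j)$. Let $t_i=k+1+2^{i/2}$. Call $(i,j)$ *bad* if some cell $Q$ receives at least $6z_Q+t_i$ of these samples.

For $u=\lceil6z_Q+t_i\rceil$ we have $ez_Q/u\le\min\{ez_Q,1/2\}$. So by (3), the pair $(i,j)$ is bad with probability at most
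$$N_i\,\bigl(e2^ir(2^j)\bigr)^{k+1}\,2^{-2^{i/2}}.$$
This is summable over all pairs. Hence, almost surely, for all large $m$ no pair with $i+j=m$ is bad.

Fix such an $m$ and any mechanism. Take $f$ from Lemma 2.1 with $\lambda=2$, so that $f$ is $2$-Lipschitz and $f(v)\le2|v|$. For $J\le j<m-b$ and $i=m-j$,
$$\int_{S_j}s\,d\mu_{2^m}\le\sum_Q\bigl(6\mu(Q)+t_i2^{-m}\bigr)\sup_Qf\le6\int_{S_j}f\,d\mu+\delta_i,$$
where $\delta_i=12r^*/i^2+4N_it_i2^{-i}$.

Since $v\mapsto(x(2v),s(2v)/2)$ is a mechanism, $\int f\,d\mu_{\ge T}\le2\operatorname{Rev}(\mu_{\ge T})$. Summing over $j$ and using (4), the limit superior in the lemma is at most $24\operatorname{Rev}(\mu_{\ge T})+2\sum_{i>b}\delta_i$. The series $\sum_i\delta_i$ converges, so letting $b\to\infty$ finishes the proof. ∎

*Proof of Theorem 1.3.* Suppose both conditions hold. Trimming changes an empirical integral of $s$ over $\{|v|<T\}$ by at most $kT/n$. By Lemmas 2.2 and 2.3, the limit superior of the error is almost surely at most $25\operatorname{Rev}(\mu_{\ge2^J})$ for every $J$. It is therefore $0$.

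Next suppose that $\tau(\mu)>2\epsilon>0$. Given any finite sample, let $P$ exceed all of its bundle values. Choose $T$ with $Pq(T)\le\epsilon$, and a mechanism earning more than $2\epsilon$ on $\mu_{\ge T}$. Replace its menu by the closure of its entries priced at least $P$, together with $(0,0)$. Buyers who paid at least $P$ can keep their choices, so the true revenue is at least $\epsilon$. No sampled buyer pays anything. Thus the error is always at least $\epsilon$.

Finally suppose that $\tau(\mu)=0$ and $\|r\|_{k+1}=\infty$. Then $r(p)\le\operatorname{Rev}(\mu_{\ge p})\to0$, while $\sum_{j\ge1}r(2^j)^{k+1}=\infty$. Let $E_j$ be the event that at least $k+1$ samples with indices in $(2^{j-1},2^j]$ have $|v|\ge2^j$. Splitting these indices into $k+1$ nearly equal groups gives, for large $j$,
$$\Pr[E_j]\ge\bigl(1-e^{-r(2^j)/(4k+4)}\bigr)^{k+1}.$$
These events are independent and their probabilities have an infinite sum, so almost surely infinitely many occur. When $E_j$ occurs and $n=2^j$, the bundle price $2^j$ has trimmed empirical revenue at least $1$. Its true revenue $r(2^j)$ tends to $0$. ∎

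### 2.3 A lower bound for arbitrary estimators

We use two disjoint sets of directions. The first is $\Delta_0=\{\theta\in\Delta:\theta_1\ge7/8\}$. The second consists of the directions
$$\theta(y)\triangleq\frac{\mathbf1+y}d,\qquad y\in Y\triangleq\Bigl\{y\in\mathbb R^d:\sum_iy_i=0,\ \|y\|_\infty\le\tfrac1{16}\Bigr\}.$$
Let $\pi$ be the uniform distribution on $Y$. The following construction is proved in Section 3.

**Lemma 2.4.** *There is an absolute constant $c_0>0$ with the following property. Let $d\geq2$, let $I\subset\mathbb Z$ be finite, and suppose $A=\|(a_j)_{j\in I}\|_\rho>0$. Then there are a subset $I'\subseteq I$, closed sets $P_j\subseteq Y$ for $j\in I'$, and a finite menu, such that:*

1. *$\pi(P_j)=a_j/(2^dA)>0$ for every $j\in I'$.*
2. *Every buyer whose direction is in $\Delta_0$ pays $0$.*
3. *$\sum_{j\in I'}\nu_j\cdot\inf\{s(t\theta(y)):t\ge2^j,\ y\in P_j\}\ge c_0A$.*

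Items 2 and 3 let us hide revenue in the tail. Item 1 spreads the buyers widely enough that infinitely many hiding places have finite optimal revenue together.

*Proof of Theorem 1.2.* If $\|r\|_\rho<\infty$, then Theorem 1.6 and (1), which extend to finite measures by homogeneity, give
$$\operatorname{Rev}(\mu_{\ge2^J})\le4C\,\|(a_j)_{j\ge J}\|_\rho\longrightarrow0. \tag{5}$$
The stated $k$ satisfies $k+1\ge\rho$, so $\|r\|_{k+1}<\infty$ by (1). Item 1 now follows from Theorem 1.3.

Suppose $\|r\|_\rho=\infty$. Since $a_j\le2^j$, we have $\sum_{j\ge0}a_j^\rho=\infty$. Partition the nonnegative integers into consecutive finite blocks $I_1,I_2,\dots$, ending each block as soon as its norm $A_\ell$ reaches $2/c_0$. Apply Lemma 2.4 to each block, obtaining $I'_\ell$, sets $P_j$, and a menu $M_\ell$.

For $\sigma\in\{0,1\}^{\mathbb N}$, let $\mu_\sigma$ be the law of $t\theta$, generated as follows. Draw $t\sim\nu$, and let $j=\lfloor\log_2t\rfloor$.

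- If $j\in I'_\ell$ and $\sigma_\ell=1$, take $\theta=\theta(y)$ with $y$ uniform in $P_j$.
- Otherwise, take $\theta$ uniform in $\Delta_0$.

Then $\mu_\sigma\in\mathcal D_d(\nu)$. The revenue $R(M_\ell;\mu_\sigma)$ is finite, and changing $\sigma_\ell$ from $0$ to $1$ raises it by at least $c_0A_\ell\ge2$.

Fix an estimator and choose $\sigma$ uniformly. Independently, draw $\omega$, consisting of the estimator's coins and, for each sample, its bundle value and its candidate directions. Fix $\omega$ and $n$, and let $\Sigma$ be the measurable set of those $\sigma$ for which
$$|\hat R_n(M_\ell)-R(M_\ell;\mu_\sigma)|<1\qquad\text{for all }\ell.$$
Let $\Sigma^\ell$ be its image under flipping bit $\ell$.

The first $n$ samples depend on only finitely many bits of $\sigma$. Hence $\Sigma\cap\Sigma^\ell=\emptyset$ for all large $\ell$. On the other hand, $\Sigma$ can be approximated in measure by sets that depend on finitely many bits, so $\Pr[\Sigma\setminus\Sigma^\ell]\to0$. Therefore $\Pr[\Sigma]=0$. By Fubini's theorem and a union bound over $n$, for almost every $\sigma$ the error is almost surely at least $1$ for every $n$.

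It remains to bound $\operatorname{Rev}(\mu_\sigma)$ when $r$ is bounded. In this case $2^dA_\ell\le\Lambda\triangleq2^d(2/c_0+\sup r)$ for all $\ell$. By (2), buyers with direction in $\Delta_0$ contribute at most $\sup r$ to the revenue of any mechanism. The other buyers contribute at most $\int_Y\int s(t\theta(y))\,d\kappa_y(t)\,d\pi(y)$, where
$$\kappa_y=\sum_{j:\,y\in P_j}\frac{\nu|_{[2^j,2^{j+1})}}{\pi(P_j)}.$$
Item 1 of Lemma 2.4 gives $\kappa_y([2^j,2^{j+1}))\le\Lambda2^{-j}$, and so $p\cdot\kappa_y([p,\infty))\le4\Lambda$ for all $p$. By (2) again, $\operatorname{Rev}(\mu_\sigma)\le\sup r+4\Lambda$. ∎

*Proof of Corollary 1.5.* If $k(d-1)\le2$, then either $d=1$ or $k+1\le\rho$. By (2) or (5), respectively, $\|r\|_{k+1}<\infty$ implies $\tau(\mu)=0$. So the criterion of Theorem 1.3 depends only on $r$.

Otherwise $k+1>\rho$. Take $\nu$ from Example 1.4 with $\eta=1/\rho$, so that $\|r\|_{k+1}<\infty=\|r\|_\rho$. If the direction is uniform and independent of $|V|$, then $\tau(\mu)=0$ by (2), and the $k$-trimmed estimator converges. By Theorem 1.2, it fails on another member of $\mathcal D_d(\nu)$. ∎

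## 3 Optimal Revenue and the Revenue Curve

Throughout this section $d\ge2$, and $\gamma=(d+1)/2$ is the exponent conjugate to $\rho$. The upper bound in Theorem 1.6 rests on a packing lemma.

**Lemma 3.1.** *Let $x_0=0$ and $x_1,\dots,x_N\in[0,1]^d$. Suppose that $\theta_i\in\Delta$ and $g_i>0$ satisfy $\theta_i\cdot(x_i-x_l)\ge g_i$ whenever $0\le l<i\le N$. Then $\|g\|_\gamma\le2000$.*

*Proof.* Note that $g_i\le1$. The functions $F_i(z)=\min_{l\le i}\|z-x_l\|_2^2$ are nonnegative and nonincreasing in $i$. Consider the cylinder of points
$$z=x_i+t\theta_i+w,\qquad d\le t\le2d,\quad w\perp\theta_i,\quad\|w\|_2^2\le dg_i.$$
For $l<i$, projecting onto $\theta_i$ gives $\|z-x_l\|_2\ge t\|\theta_i\|_2+g_i/\|\theta_i\|_2$. Also, $\|z-x_i\|_2^2\le t^2\|\theta_i\|_2^2+dg_i$. Hence $F_{i-1}-F_i\ge dg_i$ on the cylinder.

The cylinder has length $d\|\theta_i\|_2\ge1$, and its cross-section contains a cube of side $\sqrt{g_i}$. Its volume is thus at least $g_i^{(d-1)/2}$. It lies in $B=\{\|z\|_1\le4d\}$, whose volume is $(8d)^d/d!\le(8e)^d$. Telescoping,
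$$d\sum_ig_i^\gamma\le\int_BF_0\le16d^2(8e)^d .$$
So $\sum_ig_i^\gamma\le44^{d+1}$, and $\|g\|_\gamma\le44^2$. ∎

*Proof of Theorem 1.6.* For the lower bound, apply Lemma 2.4 to $I=\{-N,\dots,N\}$. For each $j\in I'$, give the buyers in $S_j$ a direction $\theta(y)$ with $y\in P_j$, and give the others any direction. The revenue is at least $c_0A$. Let $N\to\infty$ and use (1).

For the upper bound, fix a mechanism and let $G_j=\sup_{v\in S_j}s(v)/|v|$. By Hölder's inequality,
$$R(M;\mu)\le2\sum_ja_jG_j\le2\|a\|_\rho\|G\|_\gamma.$$
It therefore suffices to bound $\|G'\|_\gamma$ by an absolute constant, where $G'_j=s(v_j)/|v_j|$ for any choice of paying buyers $v_j\in S_j$, for finitely many $j$.

Put $j$ in class $l$ if $2^l\le s(v_j)<2^{l+1}$, and call the least index in each class its *leader*. Within class $l$ we have $2^{l-j-1}<G'_j<2^{l-j+1}$. So the sum of $G'_j$ over a class is at most $8$ times its value at the leader.

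List the leaders of the even classes by increasing payment. If the buyer $v'$ precedes $v$ in this list, then
$$v\cdot(x(v)-x(v'))\ge s(v)-s(v')\ge s(v)/2.$$
Moreover, $v\cdot x(v)\ge s(v)$. Thus Lemma 3.1 applies, with directions $v_j/|v_j|$ and gaps $G'_j/2$. The same holds for the odd classes, and so $\|G'\|_\gamma\le8\cdot2\cdot2\cdot2000$. ∎

We turn to the construction. Lotteries will correspond to paraboloids over $Y$, and each new paraboloid will be placed over the lowest point of the current upper envelope.

*Proof of Lemma 2.4.* For $j\in I$, let $b_j=\sum_{l\in I,\,l\ge j}2^{j-l}a_l$. The triangle inequality gives $\|b\|_\rho\le2A$. Hence the set $I^*=\{j\in I:a_j>b_j/4\}$ satisfies
$$\|(a_j)_{j\in I^*}\|_\rho\ge A/2,\qquad\text{and}\qquad\sum_{l\in I,\,l\ge j}\nu_l\le4\nu_j\ \text{ for }j\in I^*. \tag{6}$$

Let $D(y,y')=\|y-y'\|_2^2/(2d)$, which is at most $1/128$ on $Y\times Y$. We maintain a function $\phi$ on $Y$, initially $0$, and go through $j\in I^*$ in increasing order. If $\min\phi>1/16$, we stop. Otherwise we do the following.

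1. Choose a minimizer $y_j$ of $\phi$, and set $\Phi_j(y)=\phi(y)-\phi(y_j)+D(y,y_j)$.
2. Choose $g_j>0$ so that $P_j=\{\Phi_j\le g_j\}$ has $\pi(P_j)=a_j/(2^dA)$.
3. Set $h_j=\phi(y_j)+2g_j$ and $\psi_j(y)=h_j-D(y,y_j)$. Replace $\phi$ by $\max\{\phi,\psi_j\}$.

Let $I'$ be the set of indices processed. Just before the update,
$$\psi_j-\phi=2g_j-\Phi_j. \tag{7}$$
The lemma follows from the next three claims.

**Claim 3.2.** *Each $\Phi_j$ is convex, step 2 is possible, and $0\le h_j\le1/8$.*

*Proof.* The function $\phi+D(\cdot,y_j)$ is the maximum of $D(\cdot,y_j)$ and finitely many affine functions, so $\Phi_j$ is convex. It is nonnegative and vanishes only at $y_j$, so it increases strictly along rays from $y_j$. Its level sets are therefore null, and $\pi(\Phi_j\le g)$ increases continuously from $0$ to $1$. Since $0<a_j/(2^dA)<1$, a suitable $g_j$ exists.

Each $\psi_l$ varies by at most $1/128$ on $Y$, and hence so does $\phi$. Thus $g_j\le\max\Phi_j\le1/64$, and $h_j\le1/16+1/32$. ∎

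**Claim 3.3.** *$\sum_{j\in I'}a_jg_j\ge10^{-6}A$.*

*Proof.* Suppose the process stops early. By (7), processing $j$ raises $\phi$ by at most $2g_j$, and only on $\{\Phi_j\le2g_j\}$. By convexity, shrinking this set by a factor of $2$ toward $y_j$ maps it into $P_j$. So $\int\phi\,d\pi$ rises by at most $2g_j\cdot2^{d-1}\pi(P_j)=a_jg_j/A$. At the end this integral exceeds $1/16$, which gives the claim.

Otherwise $I'=I^*$. The set $P_j$ lies in a $(d-1)$-dimensional ball of radius $\sqrt{2dg_j}$. The unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}\le(18/m)^{m/2}$, so $P_j$ has volume at most $(72g_j)^{(d-1)/2}$. Every central hyperplane section of a unit cube has volume at least $1$ (Vaaler, 1979), so $Y$ has volume at least $64^{-(d-1)/2}$. Since $\rho-1=2/(d-1)$,
$$g_j\ge\frac1{4608}\Bigl(\frac{a_j}{2^dA}\Bigr)^{\rho-1}\ge\frac{(a_j/A)^{\rho-1}}{16\cdot4608}.$$
By (6) and $\rho\le3$, we obtain $\sum_ja_jg_j\ge A/(8\cdot16\cdot4608)$. ∎

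**Claim 3.4.** *Some finite menu satisfies item 2 of the lemma, and makes the sum in item 3 at least $\frac18\sum_{j\in I'}a_jg_j$.*

*Proof.* For $j\in I'$, define a lottery and a price by
$$x_j=\Bigl(\frac58+h_j-\frac{\|y_j\|_2^2}{2d}\Bigr)\mathbf1+y_j,\qquad p_j=2^{j-1}g_j.$$
By Claim 3.2, $x_j\in[0,13/16]^d$. For $y\in Y$, expanding the inner product gives
$$\theta(y)\cdot x_j=\frac58+\frac{\|y\|_2^2}{2d}+\psi_j(y). \tag{8}$$
Call $j$ a *record* if $p_j$ exceeds all earlier prices. The menu offers $(x_j,p_j)$ for each record $j$, and it also offers good 1 alone for free.

A buyer $t\theta$ with $\theta\in\Delta_0$ values the free entry at $7t/8$ or more, and every other entry at $13t/16$ or less. She pays nothing.

Now let $j$ be a record, and consider a buyer $t\theta(y)$ with $t\ge2^j$ and $y\in P_j$. By (7), $\psi_j(y)$ exceeds both $0$ and every earlier $\psi_l(y)$ by at least $g_j$. She values the free entry at no more than $17t/32<5t/8$. So by (8), she values $x_j$ above the free entry and above every earlier lottery by at least $tg_j>p_j$. She therefore buys entry $j$ or a later record, and pays at least $p_j$.

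Finally, charge each $l\in I'$ to the last record $j\le l$, for which $p_l\le p_j$. By (6),
$$\frac12\sum_{l\in I'}a_lg_l=\sum_{l\in I'}\nu_lp_l\le4\sum_{j\text{ a record}}\nu_jp_j.\qquad∎$$

This proves Lemma 2.4 with $c_0=10^{-7}$. ∎

## 4 Discussion

For $d\ge2$ goods, the first-moment condition on the bundle value can be weakened to $\|r\|_{(d+1)/(d-1)}<\infty$ and no further. Deleting at most two samples attains this limit. The optimality is with respect to conditions on the bundle value: when more is known about the directions, Theorem 1.3 shows that further deletions can help.

Our convergence results are qualitative. Rates would require a quantitative substitute for the density assumption, and we have not determined them. We also do not know the best constants in Theorem 1.6. Finally, it is natural to ask whether the same exponent, and the same number of deletions, govern auctions with several independent buyers.

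## References

- N. Alon, M. Babaioff, Y. A. Gonczarowski, Y. Mansour, S. Moran and A. Yehudayoff. Submultiplicative Glivenko-Cantelli and uniform convergence of revenues. *NIPS*, 2017. arXiv:1705.08430.
- P. Briest, S. Chawla, R. Kleinberg and S. M. Weinberg. Pricing lotteries. *J. Econ. Theory* 156, 2015.
- E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.* 16, 1975.
- Y. Cai and C. Daskalakis. Learning multi-item auctions with (or without) samples. *FOCS*, 2017.
- R. Cole and T. Roughgarden. The sample complexity of revenue maximization. *STOC*, 2014.
- P. Dhangwatnotai, T. Roughgarden and Q. Yan. Revenue maximization with a single sample. *Games Econ. Behav.* 91, 2015.
- R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 1974.
- S. Dughmi, L. Han and N. Nisan. Sampling and representation complexity of revenue maximization. *WINE*, 2014.
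- J. H. J. Einmahl, E. Haeusler and D. M. Mason. On the relationship between the almost sure stability of weighted empirical distributions and sums of order statistics. *Probab. Theory Related Fields* 79, 1988.
- Y. A. Gonczarowski and S. M. Weinberg. The sample complexity of up-to-ε multi-dimensional revenue maximization. *J. ACM* 68, 2021.
- S. Hanneke, A. Kalavasis, S. Moran and G. Velegkas. On the learning curves of revenue maximization. arXiv:2604.26922, 2026.
- S. Hart and N. Nisan. Selling multiple correlated goods: revenue maximization and menu-size complexity. *J. Econ. Theory* 183, 2019.
- S. Hart and N. Nisan. The root of revenue continuity. arXiv:2507.15735, 2025.
- T. Mori. The strong law of large numbers when extreme terms are excluded from sums. *Z. Wahrsch. Verw. Gebiete* 36, 1976.
- R. B. Myerson. Optimal auction design. *Math. Oper. Res.* 6, 1981.
- A. Psomas, A. Schvartzman and S. M. Weinberg. On infinite separations between simple and optimal mechanisms. arXiv:2205.13039, 2022.
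- J. D. Vaaler. A geometric inequality with applications to linear forms. *Pacific J. Math.* 83, 1979.

## A Proof of Lemma 2.2

Let $\kappa$ and $\kappa_n$ be the restrictions of $\mu$ and $\mu_n$ to $\{|v|<T\}$. Fix $\lambda\in(1,2]$, and let $\mathcal L$ be the class of $\frac\lambda{\lambda-1}$-Lipschitz functions from this set to $[0,2T]$. This class is totally bounded in the supremum norm. The strong law of large numbers therefore gives, almost surely,
$$\xi_n\triangleq\sup_{f\in\mathcal L}\Bigl|\int f\,d(\kappa_n-\kappa)\Bigr|\longrightarrow0.$$

For any mechanism, the function $f$ of Lemma 2.1 satisfies
$$s(v/\lambda)\le f(v/\lambda)\le s(v)\le f(v)\le s(\lambda v),$$
and both $f$ and $f(\cdot/\lambda)$ restrict to members of $\mathcal L$. Hence
$$\Bigl|\int s\,d(\kappa_n-\kappa)\Bigr|\le\xi_n+\int\bigl(s(\lambda v)-s(v/\lambda)\bigr)\,d\kappa\le\xi_n+2T\,\|\varphi_\lambda-\varphi_{1/\lambda}\|_{L^1},$$
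where $\varphi_t$ is the density of the image of $\kappa$ under $v\mapsto tv$. The last step uses $0\le s\le2T$ on the supports of both densities.

The final term does not depend on the mechanism. It tends to $0$ as $\lambda\downarrow1$, because dilations act continuously on $L^1(\mathbb R^d)$. Taking $\lambda\downarrow1$ along a sequence completes the proof. ∎
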